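# How Many Assets Can a BEKK Model Follow? Approximation Limits for High-Dimensional Multivariate GARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse estimation is meant to make BEKK models usable for a large number $n$ of assets. We study how well a BEKK recursion can forecast, in expected Gaussian quasi-likelihood, when its coefficients are the best possible. If the true covariance is a fixed matrix times any integrable volatility process, the usual one-component BEKK(1,1) cannot beat a forecast whose $i$th direction uses information $i-1$ days old. We then consider GARCH(1,1) markets with a spillover network, common parameters and finite fourth moments. If one asset drives all volatilities, with persistence $\varphi$, the usual model obtains at most a share $1/(n(1-\varphi))$ of the available gain over a constant covariance. For this market we find the exact order of the best gain for all fixed lag orders and numbers $K$ of components. Above an explicit persistence threshold, every near-optimal model sends false spillover edges into a positive fraction of the assets. Finally, for every network, the best model with $K=n^{\eta+o(1)}$ components, $\eta>0$ and $1/\eta$ not an integer, has the risk of the optimal forecast made $\lfloor1/\eta\rfloor$ days late, up to $o(n)$.

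**Keywords:** BEKK; high-dimensional covariance; misspecification; multivariate GARCH; spillover

## 1. Introduction

Risk management calls for forecasts of covariance matrices whose dimension $n$ runs into the thousands. The BEKK model of Engle and Kroner (1995) keeps these forecasts positive definite, and its coefficients can be read as a network of volatility spillovers. Its difficulties in large markets are usually attributed to its many parameters. Yao, Zou and Xing (2024) therefore penalize the quasi-likelihood and use the resulting sparse model to draw networks and build portfolios. They note that the number $K$ of components governs the generality of the model and, as is customary, take $K=1$. Their theory assumes that the fitted model generates the data.

In this paper, we study a question that precedes estimation: how well can a BEKK recursion follow a large market when its coefficients are chosen optimally? Recent returns enter the recursion through a matrix of limited rank, whether the coefficients are sparse or dense. We determine what this costs. Below, *gain* means the improvement in expected quasi-likelihood loss over the best constant covariance.

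1. **General markets.** Theorem 1 bounds the advantage of any BEKK forecast over a forecast that ignores recent data. It implies that models with $K=n^{o(1)}$ gain only $o(n)$, provided the normalized true covariance is bounded below, has bounded mean-square spectrum, and loses predictability over time uniformly in $n$.

2. **Common volatility.** If the true covariance is a fixed matrix times an integrable scalar process, Theorem 2 shows that no BEKK forecast beats an explicit list of late univariate forecasts. No constant is lost in this comparison.

3. **Fixed orders.** Suppose that one GARCH(1,1) asset with persistence $\varphi$ and a finite fourth moment drives all volatilities. The usual model then gains at most $1/(1-\varphi)$ times the gain available from a single asset. With more than one component or GARCH lag, the best gain has exact order $\sum_{i\le n}i^{-\nu}$ for an explicit $\nu$ (Theorem 3). If $\nu<1$, attaining this order requires false edges into a positive fraction of the assets (Theorem 5).

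4. **Growing $K$.** In the network GARCH markets of Condition 1, the best model with $K=n^{\eta+o(1)}$ is asymptotically $\lfloor1/\eta\rfloor$ days late, for every network and all lag orders, when $1/\eta$ is not an integer (Theorem 4).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the main results, which Section 5 illustrates. Section 6 treats spillovers and portfolios, and Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

Work on large BEKK models has concentrated on estimation. Dhaene et al. (2022) and Yao et al. (2024) penalize the quasi-likelihood. Poignard and Fermanian (2021) penalize least squares for multivariate ARCH models. Chen et al. (2025) obtain minimax rates for sparse BEKK-ARCH models and select the number of components consistently. Gong and Jiang (2026) reduce the parameter count by a Kronecker structure. These results do not measure the approximation error of the model class. Our lower bounds on risk apply to every sparse, diagonal or Kronecker submodel of BEKK.

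The generality of BEKK has been studied as a question of exact representation in fixed dimension (Engle and Kroner 1995; Scherrer and Ribarits 2007; Stelzer 2008). The closest work on approximation is that of Nelson (1992). He showed that misspecified ARCH models can recover the conditional covariance consistently when the dimension is fixed and the sampling interval shrinks. We let the dimension grow instead. It is evident from the recursion that a one-component update has rank one, but we know of no earlier risk bound derived from this fact.

Several of our tools are borrowed. We use the inequalities of Weyl and von Neumann (Horn and Johnson 2013), and the mixture representation of scoring functions of Ehm et al. (2016). The growth rate $\Lambda$ below comes from Shannon's (1948) count of words whose letters have unequal durations. Our threshold $\Lambda\varphi^2=1$ has the form of that of Kesten and Stigum (1966). A staircase resembling Theorem 4 occurs in kernel regression (Ghorbani et al. 2021), where it also arises from entrywise powers of a Gram matrix.

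## 3. The MGARCH–BEKK Representations as Forecasting Rules

For a matrix $X$, write $s_1(X)\ge s_2(X)\ge\cdots$ for its singular values and $\|X\|_F$ for its Frobenius norm. The symbols $\succeq$ and $\circ$ denote the semidefinite order and the entrywise product. The coordinate vectors are $e_i$, their sum is $\mathbf 1$, and vectors are squared entrywise. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set $g(\zeta)=\zeta-1-\log\zeta$. Positive constants $c,C$ never depend on $n$.

### 3.1. The MGARCH–BEKK Representation

Let $r_t\in\mathbb R^n$ be square-integrable returns adapted to a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, and put $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$. Assume that $H_t=E[r_tr_t'\mid\mathcal F_{t-1}]$ is positive definite. For $a,b,K\ge1$, the BEKK recursion is

$$\Sigma_s=\Omega+\sum_{l=1}^a\sum_{k=1}^KA_{lk}r_{s-l}r_{s-l}'A_{lk}'+\sum_{l=1}^b\sum_{k=1}^KB_{lk}\Sigma_{s-l}B_{lk}',\qquad\Omega\succ0.\tag{1}$$

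We do not assume that $H_t$ obeys (1). Fix a date $t$.

**Definition 1.** *Let $L\in\{1,2,\dots,\infty\}$. We call $\Sigma_t$ a BEKK forecast with lead $L$ if the coefficients are $\mathcal F_{t-L-1}$-measurable and (1) holds for $t-L<s\le t$, where each $\Sigma_s$ is positive definite and measurable with respect to $\mathcal F_{s-1}\vee\mathcal F_{t-L-1}$.*

A finite lead allows coefficients estimated by any method from earlier data. A *fixed-coefficient* forecast has deterministic coefficients and lead $\infty$. It then has every finite lead as well.

A *letter* is a pair $\pi=(l,k)$ with $l\le b$ and $k\le K$, and its cost is $l$. A word $w$ is a finite sequence of letters. Its cost $|w|$ is the sum of their costs, and $B_w$ is the corresponding product of matrices. Let $N_j$ count the words of cost $j$, so $N_0=1$. Define

$$k_j=K\sum_{l=1}^{a\wedge j}N_{j-l},\qquad m_j=n\wedge(k_1+\dots+k_j),\qquad d_i=\min\{j:m_j\ge i\}-1,\tag{2}$$

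with $m_0=0$ and $m_\infty=n$. Let $\Lambda\ge1$ solve

$$K(\Lambda^{-1}+\dots+\Lambda^{-b})=1 .$$

Then $\Lambda>1$ exactly when $Kb>1$. For the *usual model*, $a=b=K=1$, we have $d_i=i-1$.

**Proposition 1.** *For a BEKK forecast with lead $L$, there are positive definite matrices $S_0=\Sigma_t,S_1,S_2,\dots$, indexed by finite $j\le L$, such that $S_j$ is $\mathcal F_{t-j-1}$-measurable and*

$$S_{j-1}-S_j\succeq0,\qquad\operatorname{rank}(S_{j-1}-S_j)\le k_j .$$

*Moreover, $m_j\le(K+1)^j$, $\ \Lambda^{j-b+1}\le N_j\le\Lambda^j$ and $k_j\le aK\Lambda^{j-1}$.*

In particular, for fixed $a,b,K$,

$$d_i\ge i/a-1\ \text{ if }Kb=1,\qquad d_i\ge\log_\Lambda i-C\ \text{ if }Kb>1.\tag{3}$$

### 3.2. Likelihood Function and Late Forecasts

Up to a term free of $\Sigma_t$, the conditional mean of the quasi-likelihood loss $\log\det\Sigma_t+r_t'\Sigma_t^{-1}r_t$ is $D(H_t,\Sigma_t)$, where

$$D(H,\Sigma)=\operatorname{tr}(\Sigma^{-1}H)-\log\det(\Sigma^{-1}H)-n\ge0 .$$

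The *risk* of a forecast is $R(\Sigma_t)=E\,D(H_t,\Sigma_t)$. Among forecasts that ignore the last $j$ days, the risk is minimized by

$$H^{[j]}=E[H_t\mid\mathcal F_{t-j-1}],\qquad0\le j\le\infty .$$

We say that $H^{[j]}$ is *$j$ days late*. When $R(H^{[\infty]})$ is finite, the *gain* of $\Sigma_t$ is $R(H^{[\infty]})-R(\Sigma_t)$. Let $G=G_n(a,b,K)$ be the supremum of the gain over all fixed-coefficient forecasts.

### 3.3. Network GARCH Markets

**Condition 1.** *The returns are $r_t=Wx_t$, with $W$ invertible, $x_{it}=h_{it}^{1/2}z_{it}$ and*

$$h_{t+1}=(1-\varphi)\mathbf 1+\alpha\Gamma x_t^2+\beta h_t,\qquad\alpha,\beta>0,\quad\varphi=\alpha+\beta<1.$$

*The network $\Gamma$ is any nonnegative matrix with unit row sums. The $z_{it}$ are i.i.d. copies of a variable $z$ with mean zero, variance one and nonconstant square, and $\|\beta+\alpha z^2\|_p<1$ for some $p\ge2$. The parameters $\alpha,\beta$ and the law of $z$ do not depend on $n$. We use the stationary solution and $\mathcal F_t=\sigma(z_s:s\le t)$.*

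**Proposition 2.** *Under Condition 1, $h_{it}\ge1-\varphi$, $Eh_{it}=1$ and $\|h_{it}\|_p\le C$, uniformly in $\Gamma$. With $\Pi=\beta I+\alpha\Gamma$,*

$$h^{[j]}:=E[h_t\mid\mathcal F_{t-j-1}]=\mathbf 1+\Pi^j(h_{t-j}-\mathbf 1),\qquad\|h_i^{[j]}-1\|_p\le C\varphi^j .$$

Here $H^{[\infty]}=WW'$. The choice $\Gamma=I$ gives independent GARCH factors, as in van der Weide (2002). The choice $\Gamma=\mathbf 1e_1'$ gives the *hub market*, in which all $h_{it}$ equal the volatility of the first factor.

In both cases, let $h$ have the law of $h_{1t}$ and put

$$v=\operatorname{Var}h,\qquad\gamma_j=E\,g\big(1+\varphi^j(h-1)\big).$$

Then $\gamma_j$ is the gain from forecasting one coordinate $j$ days late, and the total available gain is $n\gamma_0$. Convexity of $g$ gives $0<\gamma_{j+1}\le\varphi\gamma_j$.

## 4. Properties of the Best BEKK Forecast

### 4.1. A Bound for General Markets

Choose lags $0=j_0<j_1<\dots<j_M=L\le\infty$. Put $\mathcal G=\mathcal F_{t-L-1}$ and $\bar H=H^{[L]}$. Define the normalized forecast revisions $U_k$ and the variables $y_i$ by

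$$U_k=\bar H^{-1/2}\big(H^{[j_{k-1}]}-H^{[j_k]}\big)\bar H^{-1/2},\qquad y_i=\sum_{k:\;2m_{j_k}\ge i}s_i(U_k).$$

A recent revision thus counts only through its leading singular values. We need two lemmas.

**Lemma 1.** *For $\zeta>0$ and $\kappa\ge1$,*

$$g(\zeta)\ge(1-e^{-\kappa})\frac{(\zeta-1)^2}{\zeta+2\kappa}+\frac\kappa2\Big(\frac{\zeta-1}{\zeta+2\kappa}\Big)^2,\qquad\frac{(\zeta-1)^2}{2(1\vee\zeta)}\le g(\zeta)\le\frac{(\zeta-1)^2}{2(1\wedge\zeta)} .$$

**Lemma 2.** *Let $Z$ be a symmetric random matrix. Suppose that for each $k$ we have $E\|Z\|_F\|U_k\|_F<\infty$, and that $\operatorname{rank}(Z-Z_k)\le m_{j_k}$ for some symmetric $\mathcal F_{t-j_k-1}$-measurable $Z_k$. Then*

$$\Big|E\Big[\sum_k\operatorname{tr}(ZU_k)\Bigm|\mathcal G\Big]\Big|\le2E\Big[\sum_is_i(Z)y_i\Bigm|\mathcal G\Big].$$

**Theorem 1.** *Suppose that $H_t\succeq e^{-\kappa}\bar H$ for a $\mathcal G$-measurable $\kappa\ge1$. Then every BEKK forecast with lead $L$ satisfies*

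$$R(H^{[L]})\le R(\Sigma_t)+18\,E\Big[\kappa\sum_{i=1}^n\min(y_i,y_i^2)\Big].$$

The theorem requires no bound on the size or conditioning of the coefficients.

**Corollary 1.** *Consider a sequence of markets with $L=\infty$ and a constant $\kappa$ independent of $n$. Suppose that*

$$n^{-1}E\big\|\bar H^{-1/2}(H^{[j]}-\bar H)\bar H^{-1/2}\big\|_F^2\le\epsilon_j\qquad(j\ge0),$$

*where the finite numbers $\epsilon_j$ are independent of $n$ and tend to zero. If $K=n^{o(1)}$, then $G=o(n)$, uniformly in $a$ and $b$. This applies in particular under Condition 1.*

For $Kb>1$, define

$$\nu=\frac{2\log(1/\varphi)}{\log\Lambda}.$$

**Corollary 2.** *Assume Condition 1 and fix $a,b,K$. Uniformly in $\Gamma$ and $W$:*

*(i) If $Kb=1$, then $G\le Cn^{1/p}$.*

*(ii) If $Kb>1$ and $\nu<1-2/p$, then $G\le Cn^{1-\nu}$.*

### 4.2. Common Volatility

**Theorem 2.** *Let $H_t=\sigma_t^2WW'$, where $W$ is deterministic and invertible and $\sigma_t^2$ is any positive, integrable, predictable process. Put $\tau_j=E[\sigma_t^2\mid\mathcal F_{t-j-1}]$. Then every BEKK forecast with lead $L$ satisfies*

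$$R(\Sigma_t)\ge R\big(W\operatorname{diag}(\tau_{d_1\wedge L},\dots,\tau_{d_n\wedge L})W'\big).$$

For the usual model with fixed coefficients, the delays on the right are $0,1,\dots,n-1$. The next theorem shows that the bound has the correct order in the hub market.

**Theorem 3.** *Assume Condition 1 with $\Gamma=\mathbf 1e_1'$, and fix $a,b,K$.*

*(i) If $Kb=1$, then*

$$G\le\gamma_0\min\Big\{n,\frac a{1-\varphi}\Big\}.$$

*If also $\varphi\ge1/2$ and $\mu_6=Ex_{1t}^6<\infty$, then $G\ge\dfrac{v^2}{2048\mu_6}\min\Big\{n,\dfrac1{1-\varphi}\Big\}$.*

*(ii) If $Kb>1$, then $c\sum_{i\le n}i^{-\nu}\le G\le C\sum_{i\le n}i^{-\nu}$. Hence*

$$G\asymp\begin{cases}1,&\Lambda\varphi^2<1,\\ \log n,&\Lambda\varphi^2=1,\\ n^{1-\nu},&\Lambda\varphi^2>1.\end{cases}$$

*This order is attained by a model with $O(n)$ nonzero coefficients when $W=I$.*

### 4.3. A Growing Number of Components

**Theorem 4.** *Assume Condition 1 and fix an integer $L\ge0$. For all $n\ge2$ and all $a,b,K,\Gamma,W$, the infimum over fixed-coefficient forecasts satisfies*

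$$-C\sqrt{nK^L}\,\log n\ \le\ \inf R(\Sigma_t)-R(H^{[L]})\ \le\ C\Big(K^L\log n+\frac nK+\frac{n^2}{K^{L+1}}\Big),\tag{4}$$

*where $C$ depends only on $L,\alpha,\beta$ and the law of $z$. In particular, if $K=n^{\eta+o(1)}$ with $\eta>0$ and $1/\eta$ not an integer, then*

$$\inf R(\Sigma_t)=R\big(H^{[\lfloor1/\eta\rfloor]}\big)+o(n).$$

For independent factors and for the hub market, this gives $G/n\to\gamma_{\lfloor1/\eta\rfloor}$. The limit is a step function of $\eta$ that jumps at $1,\frac12,\frac13,\dots$. In these markets, recovering all of the available gain asymptotically requires $K\ge n^{1-o(1)}$.

The upper bound in (4) is attained with $a=b=1$. When $W=I$, the construction has diagonal $B_{1k}$, and its $A_{1k}$ have the support of $\Pi^L\Gamma$. It is a stable filter, although its coefficients need not define a covariance-stationary BEKK process.

## 5. Numerical Illustration

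Take Gaussian innovations, $\alpha=0.05$ and $\beta=0.93$. Then $\varphi=0.98$ and $E(\beta+\alpha z^2)^4\approx0.955$, so Condition 1 holds with $p=4$. Table 1 evaluates Theorem 3.

**Table 1.** Best gain in the hub market, with $a=1$ and rounded exponents. The available gain is $n\gamma_0$.

| $K$ | $b$ | $\Lambda$ | Best gain |
|---|---|---|---|
| 1 | 1 | 1 | at most $50\gamma_0$ |
| 1 | 2 | $(1+\sqrt5)/2$ | order $n^{0.916}$ |
| 2 | 1 | 2 | order $n^{0.942}$ |

With $n=1024$, the usual model obtains less than 5% of the available gain. With $K=2$, the construction in Appendix A.5 gives every coordinate an optimal forecast that is at most ten days late.

With $n=18$, the dimension used by Yao et al. (2024), the delays in Theorem 2 are at most 17 days. This is about half of the half-life of volatility. Good performance in that dimension is therefore compatible with our results.

## 6. Applications

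### 6.1. Volatility Spillovers

Consider the hub market with $W=I$, so that only the returns of asset 1 affect any volatility. This market is exactly a BEKK(1,1) with $K=n$, $A_{1k}=\sqrt\alpha\,e_ke_1'$, $B_{11}=\sqrt\beta I$ and all other $B_{1k}$ zero.

Say that asset $i$ *receives a false edge* if some $B_{lk}$ has a nonzero entry $(i,j)$ with $j\notin\{1,i\}$. Let $q$ count these assets. Let $\theta$ collect the entries of all $A_{lk}$, all $B_{lk}$ and the Cholesky factor of $\Omega$.

**Theorem 5.** *In this market, fix $a,b,K$ with $\Lambda\varphi^2>1$, and consider fixed-coefficient forecasts.*

*(i) The gain is at most $C(1+q)^{1-\nu}$. A gain of at least $\epsilon G$ therefore forces $q\ge c\,\epsilon^{1/(1-\nu)}n-1$.*

*(ii) There is $c>0$ such that, if $0\le\lambda\le cn^{-\nu}$, every maximizer of the population penalized quasi-likelihood $-\frac12R(\Sigma_t)-\lambda\sum_j|\theta_j|$ has $q\ge cn-1$.*

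With few components, the model can deliver the hub's news to many assets only by relaying it through other assets. The resulting edges are a property of the population optimum, so they are not sampling errors.

### 6.2. Portfolio Optimization

Suppose that a Markowitz investor receives a vector $\mu$ of expected excess returns, independent of the data, with $E\mu\mu'=EH_t$. The investor holds $w=\Sigma_t^{-1}\mu$ and has utility $2w'\mu-w'H_tw$. Averaged over $\mu$, the shortfall relative to knowing $H_t$ is

$$Q(H_t,\Sigma_t)=\operatorname{tr}\big[(EH_t)(\Sigma_t^{-1}-H_t^{-1})H_t(\Sigma_t^{-1}-H_t^{-1})\big].$$

Averaging over signals in this way is in the spirit of Engle et al. (2019).

**Proposition 3.** *Let $\mathcal F_{-\infty}$ be trivial, consider fixed-coefficient forecasts, and define risk and gain with $Q$ in place of $D$.*

*(i) Theorem 2, the upper bound in Theorem 3(i), Theorem 3(ii) and Theorem 5(i) remain true. In the definition of $\gamma_j$, replace $g(\zeta)$ by $(\zeta-1)^2/\zeta$.*

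*(ii) In Theorem 1, let $L=\infty$, let $\kappa$ be constant and let $E\|H_t\|_F^2<\infty$. Then the gain is at most $4e^\kappa\sum_iEy_i^2$. Under Condition 1 with $p>2$ and fixed $a,b,K$, it is $o(n)$.*

## 7. Discussion and Concluding Remarks

In the markets studied here, the dimension limits the BEKK recursion itself, and better estimation of its coefficients cannot remove the limit. Sparsity is not the cause, since sparse models attain the optimal order in Theorem 3 when $W=I$. What matters is how quickly the recursion can increase rank. This suggests letting $K$ grow with $n$ and regularizing within the larger class.

Theorems 1 and 2 use only the decomposition in Proposition 1. They remain valid with any positive integers $k_j$ that bound its ranks. They therefore also cover leverage terms built from nonlinear vector functions of past returns, once these vectors are counted in $k_j$.

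Our results have limits. If covariance changes are concentrated in a few very large directions, as can happen when a one-component BEKK generates the data, the hypothesis of Corollary 1 fails and the model can do well. Proposition 3 does not cover a single prescribed portfolio, such as the global minimum variance portfolio. We have not determined the limit in Theorem 4 at integer $1/\eta$, nor the exact order of $G$ for independent factors and fixed $K$.

## Appendix A. Proofs of Propositions, Lemmas, and Theorems

The loss and the BEKK class are invariant under an invertible linear change of the returns. We therefore take $W=I$.

### Appendix A.1. Proofs of Propositions 1 and 2

Starting from $\Sigma_t$, substitute (1) for every $\Sigma_s$ with $s>t-j$ until none remains. For $u\le j$, the terms that explicitly contain $r_{t-u}$ sum to

$$T_u=\sum_{l\le a\wedge u}\ \sum_{k\le K}\ \sum_{|w|=u-l}(B_wA_{lk}r_{t-u})(B_wA_{lk}r_{t-u})'.\tag{A1}$$

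This is a sum of $k_u$ positive semidefinite matrices of rank at most one. The other terms are positive semidefinite and $\mathcal F_{t-j-1}$-measurable, and they include $\Omega$. Hence $S_j=\Sigma_t-T_1-\dots-T_j$ has the required properties.

For $j\ge1$ we have $N_j=K\sum_{l\le b\wedge j}N_{j-l}$, and always $N_j\ge1$. Induction gives $\Lambda^{j-b+1}\le N_j\le\Lambda^j$, and the bound on $k_j$ follows. With unrestricted lags there are $K(K+1)^{j-1}$ words of cost $j\ge1$. Thus $k_j\le K(K+1)^{j-1}$ for all $a,b$, and $m_j\le(K+1)^j$. This proves Proposition 1.

For Proposition 2, put $X_s=\beta I+\alpha\Gamma\operatorname{diag}(z_s^2)$ and $\varrho=\|\beta+\alpha z^2\|_p$. For a random vector $f$ independent of $z_s$,

$$(X_sf)_i=\sum_u\Gamma_{iu}(\beta f_i+\alpha z_{us}^2f_u).$$

Minkowski's inequality, applied conditionally on $z_s$ to each summand, gives $\max_i\|(X_sf)_i\|_p\le\varrho\max_i\|f_i\|_p$. The stationary solution is $h_t=(1-\varphi)\sum_{k\ge0}X_{t-1}\cdots X_{t-k}\mathbf 1$, so $\|h_{it}\|_p\le(1-\varphi)/(1-\varrho)$. The other claims follow because $EX_s=\Pi$ is nonnegative with row sums $\varphi$. □

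### Appendix A.2. Proofs of Lemmas 1 and 2

Direct integration gives

$$g(\zeta)=(\zeta-1)^2\int_0^1\frac{s\,ds}{1-s+s\zeta}=(\zeta-1)^2\int_0^1\frac{ds}{\zeta+(1-s)/s}.$$

The first form gives the two-sided bound. In the second form, restrict the integral to $[e^{-\kappa},1]$. The average of $(1-s)/s$ on this interval is $\kappa/(1-e^{-\kappa})-1\le\kappa$. By Jensen's inequality,

$$g(\zeta)\ge(1-e^{-\kappa})\frac{(\zeta-1)^2}{\zeta+\kappa}.$$

Lemma 1 follows from $(\zeta+\kappa)^{-1}-(\zeta+2\kappa)^{-1}\ge\kappa(\zeta+2\kappa)^{-2}$ and $1-e^{-\kappa}\ge1/2$.

For Lemma 2, fix $k$ and put $m=m_{j_k}$. Using a Borel choice of eigenbasis, form $Z_k^\circ$ from $Z_k$ by setting its $m$ eigenvalues of largest modulus to zero. Weyl's inequality gives

$$s_i(Z_k^\circ)=s_{i+m}(Z_k)\le s_i(Z),$$

where singular values of index above $n$ are zero. Thus $\operatorname{tr}(Z_k^\circ U_k)$ is integrable. It has conditional mean zero given $\mathcal F_{t-j_k-1}$, and hence given $\mathcal G$.

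Let $O$ be the orthogonal projection onto the range of $Z-Z_k^\circ$. Its rank is at most $2m$. By von Neumann's trace inequality,

$$|\operatorname{tr}((Z-Z_k^\circ)U_k)|\le|\operatorname{tr}(Z\,OU_kO)|+|\operatorname{tr}(Z_k^\circ\,OU_kO)|\le2\sum_{i\le2m}s_i(Z)s_i(U_k).$$

Take conditional expectations and sum over $k$. □

### Appendix A.3. Proofs of Theorem 1 and Its Corollaries

Multiply all covariance matrices on both sides by $\bar H^{-1/2}$. This preserves $D$ and the decomposition in Proposition 1. Write $H$ and $\Sigma$ for the transformed $H_t$ and $\Sigma_t$, so that $H-I=\sum_kU_k$. With $P=\Sigma^{-1}$,

$$D(H,\Sigma)-D(H,I)=\operatorname{tr}g(P)+\operatorname{tr}\big((P-I)(H-I)\big).$$

Split $P-I=(2\kappa+1)Z+Y$, where

$$Z=(P-I)(P+2\kappa I)^{-1},\qquad Y=(P-I)^2(P+2\kappa I)^{-1}\succeq0 .$$

The lower bound on $H$ gives $\operatorname{tr}(Y(H-I))\ge-(1-e^{-\kappa})\operatorname{tr}Y$. Applying Lemma 1 to the eigenvalues of $P$ yields

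$$D(H,\Sigma)-D(H,I)\ge\frac\kappa2\|Z\|_F^2+(2\kappa+1)\operatorname{tr}(Z(H-I)).\tag{A2}$$

We have $s_1(Z)\le1$ and

$$Z=-\frac1{2\kappa}I+\Big(1+\frac1{2\kappa}\Big)(I+2\kappa\Sigma)^{-1}.$$

Define $Z_k$ by replacing $\Sigma$ with $S_{j_k}$ in this formula, and set $Z_k=0$ if $j_k=\infty$. The difference of two inverses has the same rank as the difference of the matrices, so Lemma 2 applies. Since $2\kappa+1\le3\kappa$, inequality (A2) gives

$$E[D(H,I)\mid\mathcal G]\le E[D(H,\Sigma)\mid\mathcal G]+\kappa\,E\Big[\sum_i\big(6s_i(Z)y_i-\tfrac12s_i(Z)^2\big)\Bigm|\mathcal G\Big].$$

For $0\le s\le1$ we have $6sy-s^2/2\le\min(6y,18y^2)$. Taking expectations proves Theorem 1.

For Corollary 1, use the lags $0<j<\infty$. Martingale orthogonality gives $E\|U_1\|_F^2\le n\epsilon_0$, and $E\|U_2\|_F^2\le n\epsilon_j$ by assumption. For $u,u'\ge0$ we have $\min\{u+u',(u+u')^2\}\le2u+4u'^2$. The Cauchy–Schwarz inequality then gives

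$$G\le18\kappa\Big(2\sqrt{2(K+1)^jn\epsilon_0}+4n\epsilon_j\Big).$$

Divide by $n$, let $n\to\infty$, and then let $j\to\infty$. Under Condition 1, we may take $\kappa=1-\log(1-\varphi)$ and $\epsilon_j=C\varphi^{2j}$.

For Corollary 2, use the lags $0,1,\dots,d_n+1,\infty$. Each $U_k$ is diagonal, with entries of $L^p$ norm at most $C\varphi^k$. Since $i\,s_i(U_k)^p\le\sum_u|(U_k)_{uu}|^p$, we get $\|s_i(U_k)\|_p\le C\varphi^k(n/i)^{1/p}$. Summing over $k>d_{\lceil i/2\rceil}$ gives

$$\|y_i\|_p\le C\varphi^{d_{\lceil i/2\rceil}}(n/i)^{1/p}.\tag{A3}$$

If $Kb=1$, then (3) gives $\sum_iEy_i\le Cn^{1/p}$. If $Kb>1$ and $\nu+2/p<1$, it gives $\sum_iEy_i^2\le C\sum_ii^{-\nu}(n/i)^{2/p}\le Cn^{1-\nu}$. □

### Appendix A.4. Proof of Theorem 2

Write $\tau=\sigma_t^2$. For a scalar forecast $f>0$,

$$g(\tau/f)=\int_0^\infty\big[(\tau-u)_+-(\tau-u)1\{f>u\}\big]\frac{du}{u^2}.\tag{A4}$$

The bracket equals $|\tau-u|$ between $\tau$ and $f$ and vanishes elsewhere. Let $n_j(u)$ count the eigenvalues of $S_j$ that exceed $u$. Sum (A4) over the eigenvalues of $\Sigma_t$ and apply Tonelli's theorem to obtain

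$$R(\Sigma_t)=\int_0^\infty E\big[n(\tau-u)_+-(\tau-u)n_0(u)\big]\frac{du}{u^2}.\tag{A5}$$

Fix $u$. Proposition 1 and eigenvalue interlacing give $0\le n_{j-1}-n_j\le k_j$. Put $\tilde n_j=\min(n_j,n-m_j)$, so that $\tilde n_0=n_0$. We claim that

$$0\le\tilde n_{j-1}-\tilde n_j\le m_j-m_{j-1}.$$

If $m_j<n$, both arguments of the minimum decrease by amounts in $[0,k_j]$, and $k_j=m_j-m_{j-1}$. If $m_j=n$, then $\tilde n_j=0$ and $\tilde n_{j-1}\le n-m_{j-1}$. This proves the claim.

The difference $\tilde n_{j-1}-\tilde n_j$ is $\mathcal F_{t-j}$-measurable. With $J=L\wedge(d_n+1)$, telescoping and conditioning give

$$\begin{aligned}E[(\tau-u)n_0]&=\sum_{j=1}^JE[(\tau_{j-1}-u)(\tilde n_{j-1}-\tilde n_j)]+E[(\tau_J-u)\tilde n_J]\\&\le\sum_{j=1}^J(m_j-m_{j-1})E(\tau_{j-1}-u)_++(n-m_J)E(\tau_J-u)_+\\&=\sum_{i=1}^nE\big[(\tau-u)1\{\tau_{d_i\wedge L}>u\}\big].\end{aligned}$$

The last step uses that exactly $m_j-m_{j-1}$ indices have $d_i=j-1$. Insert this bound in (A5) and apply (A4) again. We obtain $R(\Sigma_t)\ge\sum_iEg(\tau/\tau_{d_i\wedge L})$, which is the assertion. □

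### Appendix A.5. Proof of Theorem 3

Write $h_t$ for the common scalar volatility. Theorem 2 and Lemma 1 give

$$G\le\sum_{i=1}^n\gamma_{d_i},\qquad\varphi^{2j}E\frac{(h-1)^2}{2(1\vee h)}\le\gamma_j\le\frac{\varphi^{2j}v}{2(1-\varphi)}.\tag{A6}$$

If $Kb=1$, each delay occurs at most $a$ times and $\gamma_j\le\varphi^j\gamma_0$. This proves the upper bound in (i). If $Kb>1$, then (3) and (A6) give $\gamma_{d_i}\le Ci^{-\nu}$, which proves the upper bound in (ii).

*Lower bound in (ii).* List, in order of cost, the empty word and all words whose first letter is not $(1,1)$. Label the assets by the first $n$ words, with asset 1 labeled by the empty word. Every prefix of a label is again a label. Set

$$A_{11}=\sqrt\alpha\,e_1e_1',\qquad B_{11}e_1=\sqrt\beta\,e_1,\qquad\Omega_{11}=1-\varphi .$$

For each label $w\pi$ with last letter $\pi=(l,k)$, set

$$B_{lk}e_w=\varphi^{l/2}e_{w\pi},\qquad\Omega_{w\pi,w\pi}=1-\varphi^l .$$

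All other entries are zero. Each column of each $B_{lk}$ has at most one nonzero entry, so the recursion preserves diagonal matrices. Substitution shows that it is solved by

$$(\Sigma_t)_{ww}=1+\varphi^{|w|}(h_{t-|w|}-1).$$

The gain is therefore $\sum_w\gamma_{|w|}$, summed over the labels.

Some letter other than $(1,1)$ has cost at most two. Hence at least $N_j\ge\Lambda^{j-b+1}$ listed words have cost at most $j+2$. The $i$th label thus has cost at most $\log_\Lambda i+b+2$. By (A6), the gain is at least $c\sum_{i\le n}i^{-\nu}$.

*Lower bound in (i).* Put $\rho=v/(32\mu_6)$, which is at most $1/32$ because $v\le\mu_6$. Take

$$A_{11}=\sqrt\rho\,e_1e_1',\qquad B_{11}=\sqrt\varphi\sum_{i<n}e_{i+1}e_i',\qquad\Omega=\operatorname{diag}(1-\rho,1-\varphi,\dots,1-\varphi).$$

The forecast is diagonal. Its entry $j+1$ is $1+u$, where $u=\rho\varphi^j\xi\ge-1/2$ and $\xi=x_{1,t-1-j}^2-1$. The gain of this coordinate is

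$$E\Big[\frac{h_tu}{1+u}-\log(1+u)\Big]\ge E[(h_t-1)u]-2E[h_tu^2].$$

Now $E[(h_t-1)\xi]=\varphi^j(\alpha\operatorname{Var}x_{1t}^2+\beta v)\ge\varphi^jv/2$. Hölder's inequality gives $E[h_t\xi^2]\le\|h_t\|_3\|\xi\|_3^2\le4\mu_6$. The coordinate therefore gains at least

$$\varphi^{2j}\big(\rho v/2-8\mu_6\rho^2\big)=\frac{\varphi^{2j}v^2}{128\mu_6}.$$

Finally, $\varphi^{2j}\ge1/16$ for $j\le1/(1-\varphi)$, because $\varphi\ge1/2$. Sum over $0\le j<n$. □

### Appendix A.6. Proof of Theorem 4

*Lower bound.* The case $L=0$ is trivial. For $L\ge1$, apply Theorem 1 with the lags $0<L$ and

$$\kappa=1+\log\Big(\sum_ih_i^{[L]}\big/(1-\varphi)\Big).$$

This choice is admissible because $H_t\succeq(1-\varphi)I$. The function $(1+\log u)^2$ is concave for $u\ge1$, so $E\kappa^2\le C\log^2n$. Proposition 2 gives $E\|U_1\|_F^2\le Cn$. The error term in Theorem 1 is thus at most

$$18\sqrt{2m_L}\,E\big[\kappa\|U_1\|_F\big]\le C\sqrt{nK^L}\log n .$$

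*Construction for the upper bound.* Put $F=\alpha\beta^{-L}\Pi^L\Gamma$. This matrix is nonnegative, with row sums $\alpha(\varphi/\beta)^L$. Iterating the recursion for $h_{t-L}$ in Proposition 2 gives

$$h^{[L]}=c_0\mathbf 1+\sum_{l\ge L}\beta^lFx_{t-1-l}^2,\qquad c_0=1-\varphi^L+\varphi^L\frac{1-\varphi}{1-\beta}>0.\tag{A7}$$

Draw independent uniform signs $\varepsilon_{iuk}$ and $\delta_{ik}$, independently of the data. Set

$$(A_{1k})_{iu}=\varepsilon_{iuk}\sqrt{F_{iu}/K},\qquad B_{1k}=\sqrt{\beta/K}\operatorname{diag}(\delta_{1k},\dots,\delta_{nk}),\qquad\Omega=(1-\beta)c_0I,$$

and let all coefficients at higher lags vanish. Define

$$\Xi_{ij}=K^{-1}\sum_k\delta_{ik}\delta_{jk},\qquad Y_s=\sum_kA_{1k}x_sx_s'A_{1k}' .$$

Then $\sum_kB_{1k}XB_{1k}'=\beta\,\Xi\circ X$, with $\Xi_{ii}=1$ and $|\Xi_{ij}|\le1$. The recursion is solved by $\Sigma_t=S+V$, where

$$S=c_0I+\sum_{l\ge L}\beta^l\,\Xi^{\circ l}\circ Y_{t-1-l},\qquad V=\sum_{l<L}\beta^l\,\Xi^{\circ l}\circ Y_{t-1-l}.$$

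Here $\Xi^{\circ l}$ is the entrywise power, with $\Xi^{\circ0}=\mathbf 1\mathbf 1'$. The $l$th summand is positive semidefinite and has rank at most $K^{l+1}$. Expectations below include the signs.

*The old terms approximate $H^{[L]}$.* Condition on the data and put $f=Fx_s^2$. Then

$$(Y_s)_{ij}=K^{-1}\sum_k\xi_{ik}\xi_{jk},\qquad\xi_{ik}=\sum_u\varepsilon_{iuk}F_{iu}^{1/2}x_{us}.$$

The $\xi_{ik}$ are independent and centered, with variance $f_i$ and fourth moment at most $3f_i^2$. So $(Y_s)_{ii}-f_i$ has conditional mean square at most $2f_i^2/K$. For $i\ne j$, the conditional mean square of $(Y_s)_{ij}$ is $f_if_j/K$.

For $i\ne j$ and $l\ge L$, Khintchine's inequality gives $E\,\Xi_{ij}^{2l}\le E\,\Xi_{ij}^{2L}\le CK^{-L}$. Moreover, $\Xi$ is independent of $Y_s$, and $Ef_i^2\le C$. Therefore

$$E\big\|\Xi^{\circ l}\circ Y_s-\operatorname{diag}(Fx_s^2)\big\|_F^2\le C\Big(\frac nK+\frac{n^2}{K^{L+1}}\Big),\qquad l\ge L .$$

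By (A7) and Minkowski's inequality, $E\|S-H^{[L]}\|_F^2$ obeys a bound of the same form. Write $\bar H=H^{[L]}$. Since $S\succeq c_0I$ and $\bar H\succeq c_0I$,

$$D(\bar H,S)\le D(\bar H,S)+D(S,\bar H)=\operatorname{tr}\big[S^{-1}(\bar H-S)\bar H^{-1}(\bar H-S)\big]\le c_0^{-2}\|S-\bar H\|_F^2 .$$

Conditioning on $\mathcal F_{t-L-1}$ and the signs now gives

$$E\,D(H_t,S)=R(\bar H)+E\,D(\bar H,S)\le R(\bar H)+C\Big(\frac nK+\frac{n^2}{K^{L+1}}\Big).\tag{A8}$$

*The recent terms cost little.* We have $\operatorname{rank}V\le LK^L$ and $E\operatorname{tr}V\le Cn$. Since $(S+V)^{-1}\preceq S^{-1}$,

$$D(H_t,S+V)-D(H_t,S)\le\log\det(I+S^{-1/2}VS^{-1/2})\le LK^L\log(1+\operatorname{tr}V/c_0).$$

By Jensen's inequality, the right side has expectation at most $CK^L\log n$. Together with (A8), this proves the upper bound in (4) on average over the signs. Some deterministic choice of signs therefore attains it.

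For the last assertion, take $L=\lfloor1/\eta\rfloor$. Then $\eta L<1<\eta(L+1)$, so both error terms in (4) are $o(n)$. □

### Appendix A.7. Proof of Theorem 5

Let $\mathcal E$ be the span of the $q$ coordinate vectors of the assets that receive false edges. For each letter $\pi$, write

$$B_\pi=\Delta_\pi+f_\pi e_1'+E_\pi,$$

where $\Delta_\pi$ is diagonal and the range of $E_\pi$ lies in $\mathcal E$. Diagonal matrices commute and preserve $\mathcal E$.

Let $w$ have at most $j$ letters. By induction on the number of letters, $B_wu$ lies in the span of $\mathcal E$ and the vectors $\Delta u$ and $\Delta f_\pi$, where $\Delta$ ranges over products of at most $j$ of the $\Delta_\pi$. There are at most $(j+1)^{Kb}$ such products. Applying this to (A1) gives

$$\operatorname{rank}T_j\le k_j':=\min\big\{k_j,\ q+(a+b)K(j+1)^{Kb}\big\}.$$

The proof of Theorem 2 applies with $k_j'$ in place of $k_j$. By the bound on $\gamma_j$ in (A6), the gain is at most

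$$\sum_{j\ge1}k_j'\gamma_{j-1}\le C+C\sum_{j\ge1}\varphi^{2j}\min(\Lambda^j,1+q)\le C(1+q)^{1-\nu}.$$

The last step splits the sum at $j=\log_\Lambda(1+q)$ and uses $\Lambda\varphi^2>1$. Since $G\ge cn^{1-\nu}$, part (i) follows.

The tree model of Appendix A.5 has $\sum_j|\theta_j|\le3n$ and gain at least $c_1n^{1-\nu}$. Any parameter with at least as large a penalized criterion has gain at least $c_1n^{1-\nu}-6\lambda n$. For $\lambda\le c_1n^{-\nu}/12$, part (i) gives (ii). □

### Appendix A.8. Proof of Proposition 3

Normalize $EH_t=I$. For scalars, the loss is $\tau(1/f-1/\tau)^2$. It has the representation (A4) with $2\,du/u^3$ in place of $du/u^2$, so Appendix A.4 applies unchanged.

A coordinate forecast by $\zeta=1+\varphi^j(h_{t-j}-1)$ now gains $E(1/\zeta)-1=E[(\zeta-1)^2/\zeta]$. By convexity, this is at most $\varphi^j$ times its value at $j=0$. It also lies between two positive constant multiples of $\varphi^{2j}$. The assertions in (i) use no other property of $\gamma_j$.

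For (ii), put $Z=\Sigma_t^{-1}-I$. Expanding $Q$ gives

$$Q(H_t,\Sigma_t)-Q(H_t,I)=\operatorname{tr}(ZH_tZ)+2\operatorname{tr}(Z(H_t-I)).$$

We may assume that the risk of $\Sigma_t$ is finite. Then $Z$ is square integrable, because $Q\ge e^{-\kappa}\|\Sigma_t^{-1}-H_t^{-1}\|_F^2$ and $H_t^{-1}\preceq e^\kappa I$. Apply Lemma 2 with $Z_k=S_{j_k}^{-1}-I$, and with $Z_k=0$ for the infinite lag. The gain is at most

$$E\sum_i\big(4s_i(Z)y_i-e^{-\kappa}s_i(Z)^2\big)\le4e^\kappa\sum_iEy_i^2 .$$

Under Condition 1 with $p>2$, we have $\sum_{i\le n}(n/i)^{2/p}\le Cn$, and any fixed number of terms contributes $o(n)$. Since $\varphi^{d_i}\to0$ by (3), inequality (A3) gives $\sum_iEy_i^2=o(n)$. □

## References

Chen, Kejun, Yuchang Lin, and Qianqian Zhu. 2025. A robust and scalable estimation for high-dimensional volatility models. arXiv:2510.17578.

Dhaene, Geert, Piet Sercu, and Jianbin Wu. 2022. Volatility spillovers: A sparse multivariate GARCH approach with an application to commodity markets. *Journal of Futures Markets* 42.

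Ehm, Werner, Tilmann Gneiting, Alexander Jordan, and Fabian Krüger. 2016. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B* 78.

Engle, Robert, and Kenneth Kroner. 1995. Multivariate simultaneous generalized ARCH. *Econometric Theory* 11.

Engle, Robert, Olivier Ledoit, and Michael Wolf. 2019. Large dynamic covariance matrices. *Journal of Business and Economic Statistics* 37.

Ghorbani, Behrooz, Song Mei, Theodor Misiakiewicz, and Andrea Montanari. 2021. Linearized two-layers neural networks in high dimension. *The Annals of Statistics* 49.

Gong, Huan, and Feiyu Jiang. 2026. Tensor-BEKK: Conditional covariance modeling and inference for tensor-valued time series. arXiv:2609.18157.

Horn, Roger, and Charles Johnson. 2013. *Matrix Analysis*, 2nd ed. Cambridge: Cambridge University Press.

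Kesten, Harry, and Bernt Stigum. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *The Annals of Mathematical Statistics* 37.

Nelson, Daniel. 1992. Filtering and forecasting with misspecified ARCH models I: Getting the right variance with the wrong model. *Journal of Econometrics* 52.

Poignard, Benjamin, and Jean-David Fermanian. 2021. High-dimensional penalized ARCH processes. *Econometric Reviews* 40.

Scherrer, Wolfgang, and Eva Ribarits. 2007. On the parametrization of multivariate GARCH models. *Econometric Theory* 23.

Shannon, Claude. 1948. A mathematical theory of communication. *Bell System Technical Journal* 27.

Stelzer, Robert. 2008. On the relation between the vec and BEKK multivariate GARCH models. *Econometric Theory* 24.

van der Weide, Roy. 2002. GO-GARCH: A multivariate generalized orthogonal GARCH model. *Journal of Applied Econometrics* 17.

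Yao, Sijie, Hui Zou, and Haipeng Xing. 2024. $L_1$ regularization for high-dimensional multivariate GARCH models. *Risks* 12: 34.
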